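# A short proof of the exact TT-cross formula by bordering

Claude

*Autonomous unpublished manuscript*

*AMS classification:* 15A69, 15A23, 65D05

*Keywords:* Tensor trains, cross approximation, skeleton decomposition, interpolation, bordered matrices

**Abstract.** A matrix of rank $r$ is determined by any $r$ rows and $r$ columns with a nonsingular intersection. Oseledets and Tyrtyshnikov extended this fact to $d$-dimensional arrays. Their TT-cross formula reproduces an array exactly when a nonsingular submatrix of order equal to the rank is chosen in each unfolding, with nested row sets. We prove their theorem by bordering each chosen submatrix with one column and one block of rows, and reading off a linear dependence. The proof uses no auxiliary theorem, not even the matrix skeleton formula. It works over any field, and the formula is obtained without nestedness. Approximation errors are not estimated.

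## 1. Introduction

An array with $d$ indices, each taking $n$ values, has $n^d$ entries. For large $d$ it can be handled only through a representation with few parameters. One such representation is the *tensor train* (TT)

$$A(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),$$

where $G_k(i_k)$ is an $r_{k-1}\times r_k$ matrix and $r_0=r_d=1$. The arrays $G_k$ are called *carriages*.

Oseledets and Tyrtyshnikov showed that the carriages can be written down from a small set of entries, provided that the $r_k$ are the ranks of the unfolding matrices and certain submatrices are nonsingular. This *TT-cross formula* [8, Theorem 3.1] is the main result of their paper. They apply the matrix skeleton formula to the first unfolding, reshape the selected rows into a new tensor, and repeat. The recursion needs nested row sets. It also needs the new tensors to inherit the ranks of the original one, a point treated separately in [1].

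The shortest earlier argument known to us is contained in Savostyanov's error analysis [11, Section 3 and the proof of Theorem 3], with all errors set to zero. It takes the skeleton formula for each full unfolding, restricts it to selected rows, and substitutes the resulting identities into one another. Nestedness is then unnecessary; see also [9].

Two other approaches begin with bases of the column spaces. In [5], large linear systems for the carriages are shown to be solvable and are then reduced by sketching. In the theory of weighted automata [2,3], a basis of Hankel columns and an induction on words give a formula of the same shape; see [6, Propositions 4.1 and 4.2]. It applies to tensors once they are encoded as functions on words.

All these arguments first establish identities for whole unfoldings or subtensors. Here we fix the one entry to be recovered and look only at $d-1$ small matrices, of sizes $(r_{k-1}+r_k)\times(r_k+1)$. Each has more columns than its rank, and the resulting dependences give the formula.

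The devices involved are old. Bordering a nonsingular submatrix is standard for matrices [4], and it is used in [7, Appendix B] to prove the case $d=2$. Replacing longer and longer prefixes of a fixed word by stored ones recalls the treatment of counterexamples in automata learning [10]. Our contribution is to choose the border so that the argument for $d=2$ already proves the theorem for every $d$.

Throughout, $d\geqslant2$ and $\mathbf A$ is a tensor of size $n_1\times\cdots\times n_d$ over a field. Its *unfolding matrices* are

$$A_k=[A(i_1\dots i_k;\,i_{k+1}\dots i_d)],\qquad k=1,\dots,d-1,$$

with rows labelled by the first $k$ indices and columns by the rest. We assume $\mathbf A\ne0$, since for the zero tensor all ranks vanish and the formula is an empty sum.

## 2. Recovering a tensor by a sequence of bordered matrices

### 2.1. Index sets and the cross

For $k=1,\dots,d-1$, let $\mathcal I_k$ be an ordered set of $r_k$ row labels of $A_k$, and let $\mathcal J_k$ be an ordered set of $r_k$ column labels. Let $\mathcal I_0$ and $\mathcal J_d$ consist of the empty tuple. Define

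$$\widehat A_k=A(\mathcal I_k,\mathcal J_k)\quad(1\leqslant k<d),\qquad C_k(i_k)=A(\mathcal I_{k-1},i_k,\mathcal J_k)\quad(1\leqslant k\leqslant d).$$

In this notation the set on the left labels the rows and the set on the right labels the columns. Thus $\widehat A_k$ is $r_k\times r_k$ and $C_k(i_k)$ is $r_{k-1}\times r_k$.

The sets $\mathcal I_k$ are *left-nested* if deleting the last index of any tuple in $\mathcal I_k$ gives a tuple in $\mathcal I_{k-1}$. In that case every row of $\widehat A_k$ is a row of some $C_k(i_k)$, so $\widehat A_k$ is known as soon as $C_k$ is.

### 2.2. Bordering in the exact case

Suppose that $\operatorname{rank}A_k=r_k$ and that $\widehat A_k$ is nonsingular for $k=1,\dots,d-1$. Fix $(i_1,\dots,i_d)$ and consider the column vectors

$$v_k=A(\mathcal I_k,i_{k+1},\dots,i_d),\qquad k=0,\dots,d-1.$$

In $A_k$, take the rows $(\mathcal I_{k-1},i_k)$ and $\mathcal I_k$, and the columns $\mathcal J_k$ and $(i_{k+1},\dots,i_d)$, keeping any repetitions. They form the matrix

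$$M_k=\begin{bmatrix}C_k(i_k)&v_{k-1}\\[2pt] \widehat A_k&v_k\end{bmatrix}.\tag{1}$$

Its rank is at most $r_k$, and its first $r_k$ columns are independent because $\widehat A_k$ is nonsingular. So the last column is a combination of them: $v_{k-1}=C_k(i_k)x$ and $v_k=\widehat A_kx$ for some $x$. Hence

$$v_{k-1}=C_k(i_k)\widehat A_k^{-1}v_k,\qquad k=1,\dots,d-1.\tag{2}$$

Since $v_0=A(i_1,\dots,i_d)$ and $v_{d-1}=C_d(i_d)$, substituting these equalities into one another gives formula (3) below. This completes the proof of the theorem of Oseledets and Tyrtyshnikov, which we now state. □

**Theorem 2.1.** *For $k=1,\dots,d-1$, let $r_k=\operatorname{rank}A_k$, and let the $r_k\times r_k$ matrix $\widehat A_k=A(\mathcal I_k,\mathcal J_k)$ be nonsingular. Then every entry of $\mathbf A$ satisfies*

$$A(i_1,\dots,i_d)=C_1(i_1)\widehat A_1^{-1}\,C_2(i_2)\widehat A_2^{-1}\cdots C_{d-1}(i_{d-1})\widehat A_{d-1}^{-1}\,C_d(i_d).\tag{3}$$

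*If the sets $\mathcal I_k$ are also left-nested, then (3) recovers $\mathbf A$ from $C_1,\dots,C_d$ alone, that is, from at most $\sum_{k=1}^d r_{k-1}n_kr_k$ entries.*

To obtain the form given in [8], put $\widehat C_k(i_k)=C_k(i_k)\widehat A_k^{-1}$ for $k<d$ and $\widehat C_d=C_d$, and write out the matrix products:

$$A(i_1,\dots,i_d)=\sum_{\alpha_1,\dots,\alpha_{d-1}}\widehat C_1(i_1,\alpha_1)\widehat C_2(\alpha_1,i_2,\alpha_2)\cdots\widehat C_d(\alpha_{d-1},i_d).$$

(Some subscripts in the printed statement of [8, Theorem 3.1] are off by one. We follow the derivation that precedes it.)

The proof used the ranks of the unfoldings only through the small matrices (1). It therefore also applies to single entries of a tensor whose ranks are large.

**Corollary 2.1.** *Let $r_1,\dots,r_{d-1}$ be arbitrary positive integers, and let all $\widehat A_k$ be nonsingular. Then (3) holds at each multi-index for which $\operatorname{rank}M_k\leqslant r_k$ for all $k$. It holds at every multi-index if and only if $\operatorname{rank}A_k=r_k$ for all $k$.*

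**Proof.** Only the "only if" part remains to be shown. If (3) holds everywhere, cutting the product after $\widehat A_k^{-1}$ factors $A_k$ with inner dimension $r_k$. Thus $\operatorname{rank}A_k\leqslant r_k$, and the submatrix $\widehat A_k$ gives equality. □

### 2.3. Finding the left index sets

Theorem 3.1 of [8] takes both families of index sets as given. The derivation there also constructs the left sets from the right ones. This is not needed for Theorem 2.1, but it too has a short direct proof.

**Theorem 2.2.** *For $k=1,\dots,d-1$, let $r_k=\operatorname{rank}A_k$, and let $\mathcal J_k$ label $r_k$ independent columns of $A_k$. Then left-nested sets $\mathcal I_k$ with nonsingular $\widehat A_k$ can be chosen one after another, reading only the entries of $C_k$ at step $k$.*

**Proof.** Suppose that $\mathcal I_{k-1}$ has been chosen. Stack $C_k(1),\dots,C_k(n_k)$ into an $r_{k-1}n_k\times r_k$ matrix $S$. It suffices to show that $\operatorname{rank}S=r_k$, because the labels of any $r_k$ independent rows of $S$ then serve as $\mathcal I_k$.

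For $k=1$ we have $S=A_1(:,\mathcal J_1)$, which has rank $r_1$. For $k>1$, the rows $\mathcal I_{k-1}$ of $A_{k-1}$ are independent and therefore span its row space. So for each row label $u$ of $A_{k-1}$ there is a row vector $w_u$ such that

$$A(u,i_k,\mathcal J_k)=w_u\,C_k(i_k)\quad\text{for all } i_k.$$

Hence the rows of $S$ span those of $A_k(:,\mathcal J_k)$, which has rank $r_k$. □

## 3. Example: the sine tensor

One of the test functions in [8] is $\sin(x_1+\cdots+x_d)$. Sample it on a grid containing $0$ and $\pi/2$ in each variable, and label entries by grid points. Every unfolding has rank at most 2. Choose two tuples for $\mathcal I_k$ with coordinate sums $0$ and $\pi/2$, and two for $\mathcal J_k$ with sums $\pi/2$ and $0$. Then $\widehat A_k$ is the identity matrix, so $\operatorname{rank}A_k=2$.

For $2\leqslant k\leqslant d-1$ and $t=x_{k+1}+\cdots+x_d$, the matrix (1) is

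$$M_k=\left[\begin{array}{cc|c}\cos x_k&\sin x_k&\sin(x_k+t)\\-\sin x_k&\cos x_k&\cos(x_k+t)\\\hline 1&0&\sin t\\0&1&\cos t\end{array}\right].$$

The dependence of its three columns is the pair of addition formulas for sine and cosine. The inner carriages in (3) are plane rotations.

## 4. Conclusions and future work

The exact TT-cross formula follows from the fact that the consecutive vectors $v_{k-1}$ and $v_k$ lie in the same column of $A_k$. Compared with [8], the proof needs no recursion on subtensors, no inheritance of ranks and no nestedness. Compared with [5,6], it needs no bases of the full column spaces and no preliminary construction of a train or an automaton.

The gain over the argument extracted from [11] is smaller. Equality (2) is one column of the restricted skeleton identity used there, and the final substitution is the same. The difference is that two steps, proving the skeleton theorem and then restricting it, are replaced by the single dependence in (1). Little room for further shortening seems to remain. Any proof must cover $d=2$, and ours is the bordering proof of that case followed by a substitution.

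We have treated exact recovery only. When $M_k$ has rank $r_k+1$, the defect in (2) is the Schur complement of $\widehat A_k$ in $M_k$. It would be interesting to know whether working with these small matrices also shortens the error estimates of [9,11].

## References

[1] H. Cai, L. Huang, Property inheritance for subtensors in tensor train decompositions, arXiv:2504.11396, 2025.

[2] J.W. Carlyle, A. Paz, Realizations by stochastic finite automata, J. Comput. System Sci. 5 (1) (1971) 26–40.

[3] M. Fliess, Matrices de Hankel, J. Math. Pures Appl. 53 (1974) 197–222.

[4] S.A. Goreinov, E.E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001) 47–51.

[5] Y. Hur, J.G. Hoskins, M. Lindsey, E.M. Stoudenmire, Y. Khoo, Generative modeling via tensor train sketching, arXiv:2202.11788, 2022.

[6] S. Kiefer, Notes on equivalence and minimization of weighted automata, arXiv:2009.01217, 2020.

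[7] Y. Núñez Fernández et al., Learning Feynman diagrams with tensor trains, arXiv:2207.06135, 2022.

[8] I. Oseledets, E. Tyrtyshnikov, TT-cross approximation for multidimensional arrays, Linear Algebra Appl. 432 (2010) 70–88.

[9] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M.B. Wakin, Z. Zhu, Error analysis of tensor-train cross approximation, Adv. Neural Inf. Process. Syst. 35 (2022); arXiv:2207.04327.

[10] R.L. Rivest, R.E. Schapire, Inference of finite automata using homing sequences, Inform. and Comput. 103 (1993) 299–347.

[11] D.V. Savostyanov, Quasioptimality of maximum-volume cross interpolation of tensors, Linear Algebra Appl. 458 (2014) 217–244. Numbering as in arXiv:1305.1818.
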